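\documentclass{elsarticle}

\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}[1]{\mathcal{N}_{\succeq}^{#1}}
\newcommand{\nF}[1]{{\|#1\|}_F}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\trace}{trace}

\journal{}

\begin{document}

\begin{frontmatter}

\title{On the semi-analytical solution of the non-symmetric semidefinite
Procrustes problem: A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the non-symmetric positive semidefinite Procrustes (NSPSDP)
problem, in which $\nF{AX-B}$ is minimized over the real matrices $A$ with
$A+A^T\succeq 0$. Baghel, Gillis and Sharma (arXiv:2104.06201, 2021) reduced it
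to a problem of order $\rank(X)$. Two clauses of their theorem are false as
stated, and were corrected by Gillis and Sicilia (Linear Algebra Appl.\ 724,
21--48, 2025). We give a short, self-contained proof of the corrected theorem
and of every valid clause of the original one. In a basis adapted to $X$, the
objective depends only on the first block column of $A$, and the constraint
restricts this column only through its leading block. This yields the optimal
value and its attainment without Schur complements. Completing one square then
yields all solutions, by a formula that contains no pseudoinverse and no
null-space condition. The same proof works for complex data.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $X,B\in\R^{n,m}$ and $\mathcal S\subseteq\R^{n,n}$. The equation $AX=B$
often has no solution in $\mathcal S$, and the Procrustes problem for
$\mathcal S$ asks instead for a matrix $A\in\mathcal S$ with the smallest
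residual. The orthogonal case~\cite{Sch66} and the symmetric case~\cite{Hig88}
are classical. Fitting a compliance matrix to measurements of a passive
deformable object leads to the constraint $A+A^T\succeq0$; see~\cite{KLVPS04}.
Such matrices are called non-symmetric positive semidefinite (NSPSD), and we
write $\N{n}$ for the set of those of order $n$.

\medskip
\textbf{NSPSDP problem}: For $X,B\in\R^{n,m}$, solve
\begin{equation}\label{P}
\inf_{A\in\N{n}}\nF{AX-B}^2. \tag{$\mathcal P$}
\end{equation}

The consistent case, in which the residual vanishes, was treated
in~\cite{WuC96,BGS21a}. For symmetric positive semidefinite $A$, Gillis and
Sharma~\cite{GilS18} used a singular value decomposition (SVD) of $X$ to reduce
the Procrustes problem to order $\rank(X)$, and showed that a null-space
condition decides whether the infimum is attained. Baghel, Gillis and
Sharma~\cite[Theorem~2]{BGS21} stated the analogue for~\eqref{P}. Their theorem
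gives the optimal value, a family of solutions when the null-space condition
holds, and a family of approximate solutions when it fails.

These three assertions are true. The theorem also asserts that the first family
contains all solutions, and that there is no solution when the condition fails.
\emph{These two clauses are false} (see Remark~\ref{rem:false}), so the theorem
cannot be proved as printed. The error was found by Gillis and
Sicilia~\cite{GilS25}. They showed that~\eqref{P} always has solutions and
described all of them~\cite[Theorem~3.1]{GilS25}. They also
observed~\cite[Theorem~2.5]{GilS25} that the two clauses do hold for the
restricted problem
\begin{equation}\label{P0}
\inf\left\{\nF{AX-B}^2 \;:\; A\in\N{n},\ U_1^TAU_2=0\right\},
\tag{$\mathcal P_0$}
\end{equation}
where the columns of $U_1$ and $U_2$ are orthonormal bases of $\range(X)$ and
of its orthogonal complement.

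Theirs is the simplest earlier proof known to us. Following~\cite{BGS21}, it
splits $A$ into its symmetric and skew-symmetric parts, with six blocks in all.
It quotes Albert's criterion~\cite{Alb69} to turn the constraint into a
null-space inclusion and a generalized Schur complement inequality. It drops
these conditions to get a lower bound, applies Krislock's
theorem~\cite[Theorem~2.4.6]{Kri03} to the reduced problem, and then restores
the dropped conditions. A further lemma~\cite[Lemma~3.2]{GilS25} removes the
null-space inclusion by means of a second SVD. For~\eqref{P0}, the proof is
finished by a reference to~\cite{BGS21}.

\subsection{Contributions and outline of the paper}

We prove the results for~\eqref{P} and~\eqref{P0} together, with the constants
of~\cite{BGS21}, and without using any result from the papers above. The
simplification comes from leaving $A$ unsplit. Splitting writes the block
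$U_2^TAU_1$ as the sum of a constrained term and a free term, whereas the block
itself is free. If it is kept as a variable, the optimal value and its
attainment follow from one application of Pythagoras' theorem, and there are no
conditions to drop and restore. The remaining blocks are found by completing a
square. This gives a formula for all solutions, with no second SVD,
and~\eqref{P0} is solved by setting one block of that formula to zero.

The contribution is this proof, and the results themselves belong
to~\cite{BGS21,GilS25}. The ingredients also have earlier sources. The
decomposition~\eqref{eq:pyth} of the objective is the one used
in~\cite{GilS18,BGS21,GilS25}. The skew-symmetric completion in Step~1 of the
proof appears in~\cite[Theorem~3.2]{BGS21a} for the consistent case, and
in~\cite{GilS25} as one member of the solution set. Minimizing a quadratic form
over some of its variables is a textbook route to Schur
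complements~\cite[Appendix~A.5.5]{BoyV04}.

Section~\ref{sec:prelim} contains the only lemma that we need.
Section~\ref{sec:main} proves the theorem and derives the minimum-norm solution
from it. Section~\ref{sec:complex} treats complex data.

\paragraph{Notation}
The symmetric part of a square matrix $A$ is $\frac12(A+A^T)$. We write
$K\succeq K'$ if $K-K'$ is symmetric positive semidefinite, $H^\dagger$ for the
Moore--Penrose pseudoinverse of $H$, and $\nF{\cdot}$ for the Frobenius norm.
Blocks may be empty, so the cases $\rank(X)\in\{0,n,m\}$ need no separate
treatment.

\section{Preliminary results}\label{sec:prelim}

A matrix $A$ belongs to $\N{n}$ if and only if $z^TAz\ge0$ for all $z\in\R^n$.
Hence $\N{n}$ is closed and convex, and $Q^TAQ\in\N{k}$ whenever $A\in\N{n}$
and $Q\in\R^{n,k}$. We also use that a nonempty closed convex subset of a
Euclidean space has exactly one point nearest to a given point. (There is one
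by compactness, and the midpoint of two distinct ones would be strictly
nearer.)

The next lemma lists the NSPSD matrices with a given first block column. It is
a parametric form of Albert's criterion~\cite{Alb69}; see~\cite{WanY98} for
other criteria for partitioned NSPSD matrices.

\begin{lemma}\label{lem:square}
Let $A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}\in\R^{n,n}$,
where $A_{11}\in\N{r}$ has symmetric part $H$. Then $A\in\N{n}$ if and only if
\[
A_{12}=2HL-A_{21}^T\quad\text{and}\quad A_{22}=L^THL+N
\qquad\text{for some } L\in\R^{r,n-r} \text{ and } N\in\N{n-r}.
\]
\end{lemma}

\begin{proof}
The quadratic form of $A$ is
$q(x,y)=x^THx+x^T(A_{12}+A_{21}^T)y+y^TA_{22}y$. If $q\ge0$, then for each $y$
the function $q(\cdot,y)$ is affine and nonnegative on $\nul(H)$, hence
constant there. So the columns of $A_{12}+A_{21}^T$ lie in
$\nul(H)^\perp=\range(H)$. For both implications we may therefore assume that
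$A_{12}+A_{21}^T=2HL$. With $N:=A_{22}-L^THL$, we then have
\[
q(x,y)=(x+Ly)^TH(x+Ly)+y^TNy .
\]
The first term is nonnegative and vanishes at $x=-Ly$. Thus $q\ge0$ if and only
if $N\in\N{n-r}$.
\end{proof}

Pseudoinverses are needed only to express the results in the notation
of~\cite{BGS21,GilS25}. For a symmetric $H\in\R^{r,r}$ and any
$M\in\R^{n-r,r}$,
\begin{equation}\label{eq:elim}
2HL=M^T \text{ has a solution } L \iff \nul(H)\subseteq\nul(M),
\quad\text{and then}\quad L^THL=\tfrac14MH^\dagger M^T .
\end{equation}
Indeed, $\range(H)=\nul(H)^\perp$ and $L^THL=(HL)^TH^\dagger(HL)$.

\section{NSPSDP problem: A short proof of the semi-analytical solution}
\label{sec:main}

The following theorem is~\cite[Theorem~2]{BGS21}, as corrected and completed
in~\cite[Theorems~2.5 and~3.1]{GilS25}.

\begin{theorem}\label{thm:main}
Let $X,B\in\R^{n,m}$ and $r=\rank(X)$. Take an SVD $X=U_1\Sigma_1V_1^T$, where
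$U=[U_1~U_2]$ and $V=[V_1~V_2]$ are orthogonal and $\Sigma_1\in\R^{r,r}$, and
put
\[
C:=U_1^TBV_1,\qquad Z:=U_2^TBV_1\Sigma_1^{-1}.
\]
Then $\nF{A_{11}\Sigma_1-C}$ has a unique minimizer $\hat A_{11}$ over
$A_{11}\in\N{r}$. Let $\rho:=\nF{\hat A_{11}\Sigma_1-C}$, and let $H$ be the
symmetric part of $\hat A_{11}$. The infima in~\eqref{P} and~\eqref{P0} are
both equal to
\begin{equation}\label{eq:value}
\nu:=\rho^2+\nF{BV_2}^2 .
\end{equation}
The infimum in~\eqref{P} is attained, and the solutions of~\eqref{P} are
exactly the matrices
\begin{equation}\label{eq:all}
A(L,N):=U\begin{bmatrix}\hat A_{11}&2HL-Z^T\\ Z&L^THL+N\end{bmatrix}U^T,
\qquad L\in\R^{r,n-r},\quad N\in\N{n-r}.
\end{equation}
For~\eqref{P0} there are two cases.
\begin{enumerate}
\item[(i)] If $\nul(H)\subseteq\nul(Z)$, then the solutions of~\eqref{P0} are
exactly the matrices
\begin{equation}\label{eq:opt}
U\begin{bmatrix}\hat A_{11}&0\\ Z&K+R\end{bmatrix}U^T,
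\qquad K\succeq\tfrac14ZH^\dagger Z^T,\quad R^T=-R .
\end{equation}
\item[(ii)] If $\nul(H)\not\subseteq\nul(Z)$, then~\eqref{P0} has no solution.
Let $s:=\rank(H)<r$, and let $\Pi$ be the orthogonal projector onto $\nul(H)$.
Put $\mu:=\rho$ if $\rho\ne0$ and $\mu:=1$ if $\rho=0$, and put
$\beta:=4\sqrt{r-s}\,\nF{\Sigma_1}\,\mu$. For $0<\epsilon<\mu^2$, let
$H_\epsilon:=H+\frac{\epsilon}{\beta}\Pi$. Then every matrix
\begin{equation}\label{eq:eps}
A_\epsilon:=U\begin{bmatrix}\hat A_{11}+\frac{\epsilon}{\beta}\Pi&0\\
Z&K_\epsilon+R\end{bmatrix}U^T,
\qquad K_\epsilon\succeq\tfrac14ZH_\epsilon^{-1}Z^T,\quad R^T=-R,
\end{equation}
belongs to $\N{n}$ and satisfies $\nF{A_\epsilon X-B}^2<\nu+\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
\underline{Step 1: the problem~\eqref{P}.}
Since $\Sigma_1$ is invertible, the set $\{A_{11}\Sigma_1:A_{11}\in\N{r}\}$ is
closed and convex, and its unique point nearest to $C$ determines
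$\hat A_{11}$. For $A\in\R^{n,n}$, write $A_{ij}:=U_i^TAU_j$. From
$XV_1=U_1\Sigma_1$ and $XV_2=0$ we get
\[
U^T(AX-B)V_1=\begin{bmatrix}A_{11}\Sigma_1-C\\(A_{21}-Z)\Sigma_1\end{bmatrix}
\quad\text{and}\quad (AX-B)V_2=-BV_2,
\]
so that
\begin{equation}\label{eq:pyth}
\nF{AX-B}^2=\nF{A_{11}\Sigma_1-C}^2+\nF{(A_{21}-Z)\Sigma_1}^2+\nF{BV_2}^2 .
\end{equation}
If $A\in\N{n}$, then $A_{11}\in\N{r}$. Hence~\eqref{eq:pyth} is at least $\nu$,
with equality if and only if
\begin{equation}\label{eq:column}
A_{11}=\hat A_{11}\quad\text{and}\quad A_{21}=Z .
\end{equation}
Completing~\eqref{eq:column} by $A_{12}=-Z^T$ and $A_{22}=0$ gives a matrix $A$
with symmetric part $U_1HU_1^T\succeq0$, so the value $\nu$ is attained. The
solutions of~\eqref{P} are therefore the NSPSD matrices that
satisfy~\eqref{eq:column}. By Lemma~\ref{lem:square}, applied to $U^TAU$, these
are the matrices~\eqref{eq:all}.

\underline{Step 2: the problem~\eqref{P0}.}
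Its infimum is at least $\nu$, and its feasible points of value $\nu$ are the
matrices~\eqref{eq:all} with $2HL=Z^T$. By~\eqref{eq:elim}, such matrices exist
precisely when $\nul(H)\subseteq\nul(Z)$. Their trailing blocks are then
$\frac14ZH^\dagger Z^T+N$ with $N\in\N{n-r}$, which are the matrices $K+R$
of~\eqref{eq:opt}. This settles case~(i).

In case~(ii) no feasible point has value $\nu$. It remains to prove the claims
on $A_\epsilon$, since they also show that the infimum is $\nu$. The matrix
$H_\epsilon$ is positive definite, and Lemma~\ref{lem:square}, with
$H_\epsilon$ in place of $H$ and $L=\frac12H_\epsilon^{-1}Z^T$, gives
$A_\epsilon\in\N{n}$. Moreover,
$\nF{\frac{\epsilon}{\beta}\Pi\Sigma_1}
\le\frac{\epsilon}{\beta}\nF{\Sigma_1}\le\frac{\epsilon}{4\mu}$.
Using~\eqref{eq:pyth}, the triangle inequality, $\rho\le\mu$ and
$\epsilon<\mu^2$, we obtain
\[
\nF{A_\epsilon X-B}^2\le\Big(\rho+\frac{\epsilon}{4\mu}\Big)^2+\nF{BV_2}^2
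\le\nu+\frac{\epsilon}{2}+\frac{\epsilon}{16}<\nu+\epsilon . \qedhere
\]
\end{proof}

\begin{remark}\label{rem:compare}
Theorem~\ref{thm:main} contains the earlier statements in their own form. The
value~\eqref{eq:value} and the families~\eqref{eq:opt} and~\eqref{eq:eps} are
those of~\cite[Theorem~2]{BGS21}, where $H$ and $H_\epsilon$ are called
$\hat H_{11}$ and $\hat H_{11}^\epsilon$, and where
$\epsilon<\min\{1,\mu^2\}$. Because the two infima agree, these families are
also optimal and $\epsilon$-optimal for~\eqref{P}. Next, apply~\eqref{eq:elim}
with $M=Z+A_{12}^T$. Then~\eqref{eq:all} says that $A$ solves~\eqref{P} if and
only if~\eqref{eq:column} holds, $\nul(H)\subseteq\nul(M)$, and
$A_{22}-\frac14MH^\dagger M^T\in\N{n-r}$. This is the description given
in~\cite[Theorem~3.1]{GilS25}.
\end{remark}

\begin{remark}\label{rem:false}
In~\cite[Theorem~2]{BGS21}, items (i) and (ii) are stated for~\eqref{P} in
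place of~\eqref{P0}. Both then fail for $X=[1~~0]^T$, with $U=I_2$ and
$V=\Sigma_1=1$. The matrices
\[
A'=\begin{bmatrix}1&2\\0&1\end{bmatrix}
\quad\text{and}\quad
A''=\begin{bmatrix}0&-1\\1&0\end{bmatrix}
\]
are NSPSD. For $B=[1~~0]^T$ we have $H=1$ and $Z=0$, which is case~(i). Yet
$A'X=B$, and $A'$ is not of the form~\eqref{eq:opt}. For $B=[0~~1]^T$ we have
$H=0$ and $Z=1$, which is case~(ii). Yet $A''X=B$, so the infimum is attained.
\end{remark}

Formula~\eqref{eq:all} also gives the minimum-norm solution found
in~\cite[Theorem~3.4]{GilS25}, without the convexity analysis of a quartic
function that is carried out in~\cite[Lemma~3.3]{GilS25}.

\begin{corollary}\label{cor:norm}
Problem~\eqref{P} has a unique solution of least Frobenius norm. It equals
$A(L,0)$, where $L$ is any minimizer of
\[
f(L):=\nF{2HL-Z^T}^2+\nF{L^THL}^2 .
\]
Its symmetric part has the same rank as $H$, which is the least possible among
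the solutions of~\eqref{P}. Its skew-symmetric part has rank at most $2r$.
\end{corollary}

\begin{proof}
By~\eqref{eq:column}, the solution set is the intersection of $\N{n}$ with an
affine subspace. It is nonempty, closed and convex, so it has a unique point
nearest to $0$. For $N\in\N{n-r}$ and $F:=H^{1/2}L$, we have
$\trace(L^THLN)=\trace(FNF^T)\ge0$. Hence
\[
\nF{A(L,N)}^2\ge\nF{A(L,0)}^2+\nF{N}^2,
\quad\text{where}\quad
\nF{A(L,0)}^2=\nF{\hat A_{11}}^2+\nF{Z}^2+f(L).
\]
So $A(L,N)$ has least norm if and only if $N=0$ and $L$ minimizes $f$.

The symmetric part of $U^TA(L,0)U$ is $[I_r~~L]^TH\,[I_r~~L]$, whose rank is
$\rank(H)$. For every solution $A$, the symmetric part of $U^TAU$ contains $H$
as a block, so no smaller rank is possible. The skew-symmetric part of
$U^TA(L,0)U$ vanishes outside its first $r$ rows and first $r$ columns, so its
rank is at most $2r$.
\end{proof}

\section{On the complex problem}\label{sec:complex}

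For $X,B\in\C^{n,m}$, the constraint becomes $A+A^*\succeq0$. This problem is
handled in~\cite{BGS21} through a real problem of twice the size. The proof
above applies to it directly. Replace transposes by conjugate transposes,
orthogonal matrices by unitary ones, and quadratic forms and traces by their
real parts, and regard the complex matrices as a real Euclidean space. Only one
step needs a comment. In Lemma~\ref{lem:square} we first obtain
$\operatorname{Re}\,x^*(A_{12}+A_{21}^*)y=0$ for all $x\in\nul(H)$ and all $y$,
and replacing $x$ by $ix$ shows that the imaginary part vanishes too. Thus
Theorem~\ref{thm:main} and Corollary~\ref{cor:norm} hold over $\C$, whatever
the rank of $X$.

\section{Conclusion}

We have derived the semi-analytical solution of the NSPSDP problem, in its
corrected form, from two identities. The decomposition~\eqref{eq:pyth}
determines the first block column of a solution, and the completed square in
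Lemma~\ref{lem:square} lists the possible second block columns. The null-space
condition of~\cite{BGS21} is the solvability condition of the linear equation
$2HL=Z^T$, and it plays a role only when the upper right block is required to
vanish.

\end{document}
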